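# An Optimal Validation Procedure for Differentially Private Machine Learning, With and Without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter tuning is a major cost in differentially private machine learning. Chaudhuri and Vinterbo showed that an $\alpha_1$-private training algorithm can be tuned over $k$ parameter values with any additional budget $\alpha_2$, provided that it obeys a worst-case stability condition. Later selection procedures dispense with this condition, but their total budget is at least $2\alpha_1$.

In this paper, we determine what is achievable for $\alpha_2<\alpha_1$. We give an $(\alpha_1+\alpha_2)$-private procedure that needs no training stability, no target score and no discretization of the scores. The model it releases competes with the $k^{-2\alpha_1/\alpha_2-o(1)}$-quantile of the score of the best parameter, and it trains $k^{2\alpha_1/\alpha_2+o(1)}$ models in expectation. Both exponents are optimal among procedures that work from validation scores. When stability does hold, a second procedure trains $O(k)$ models and asymptotically halves the error of Chaudhuri and Vinterbo, and the resulting constant is also optimal.

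## 1 Introduction

A differentially private learning algorithm usually has parameters, such as a regularization weight or a step size, whose best values depend on the data. The usual way to set them is to train a model for each of $k$ values and compare the models on validation data. This comparison reveals information about the training data, so it must be paid for out of the same privacy budget as the training.

Chaudhuri and Vinterbo [5] gave a procedure that spends $\alpha_1$ on training and an arbitrary amount $\alpha_2$ on tuning. With probability $1-\gamma$, its validation error is at most $2\beta\log(k/\gamma)/\alpha_2$. Here $\beta$ bounds the effect of one record on the validation score when the random bits of the training algorithm are held fixed. The result has two limitations. First, privacy itself depends on this stability bound, which must be known and must hold on all datasets. Second, the error bound concerns a model that is discarded. The released model is retrained and may be much worse (Section 5.1).

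The selection procedures that followed [12, 13, 6, 8] need no stability, but at least double the budget. A user with a fixed total budget must therefore train with at most half of it.

In this paper, we remove the stability condition while keeping the total budget $\alpha_1+\alpha_2$. Our procedure judges a parameter by the *worst* of a random number of its training runs. Suppose that on the dataset at hand, the score of a good parameter fluctuates from run to run with an exponential lower tail of scale $\sigma$. Then, apart from a term for the privacy of the validation set, the released model has error
$$(2+o(1))\,\frac{\alpha_1\sigma\log k}{\alpha_2}.$$
This is the bound of [5] with $\alpha_1\sigma$ in place of $\beta$. The procedure does not know $\sigma$, and its privacy does not depend on $\sigma$. Nothing is assumed about the scores of other parameters or on other datasets.

We next prove matching lower bounds. For $\alpha_2<\alpha_1$, the constant 2 cannot be improved, and neither can the exponent in the number of runs, $k^{2\alpha_1/\alpha_2+o(1)}$. We also show that under the stability condition, $O(k)$ runs suffice and the optimal error is $(1+o(1))\beta\log k/\alpha_2$. All asymptotic statements are for $k\to\infty$ with $\alpha_1,\alpha_2,\gamma$ fixed.

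Finally, we apply the procedure to two cases outside the scope of [5]: linear classification validated by the 0/1 loss, and arbitrary training algorithms with concentrated privacy.

**Related Work.** Liu and Talwar [12] introduced selection from private candidates, and showed that a factor of two in privacy is necessary for their notion of utility. Simpler and more general procedures approaching this factor appear in [13, 6, 8]. They compete with the median score of the best parameter. Our benchmark is weaker, and Theorem 5 shows that it has to be. Finer accounting [13, 11] helps when the training algorithm has a favorable privacy profile, and subsampling [10] lowers the cost by tuning on less data.

The closest work is on generalized private testing, introduced in [12] and sharpened by Chaturvedi, Henzinger and Upadhyay [3]. A tester can run at any budget $\alpha_2$. If a target score is *known in advance*, the tester of [3] followed by retraining attains the same quantile exponent as our Theorem 3. We go beyond this in three ways.

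- We need no target. Searching a grid of $J$ targets replaces $k$ by $kJ$ in their bound and adds a rounding error.
- Their stated cost is about $k^{2\alpha_1/\alpha_2}$ runs for each parameter. Ours is about that many in total.
- Their lower bound has exponent $\alpha_1/\alpha_2$ and concerns testers. Ours has the tight exponent $2\alpha_1/\alpha_2$, and also covers procedures that release a model whose score they have seen.

Our proofs use several earlier ideas. Poisson and negative binomial numbers of runs come from [13], and the rescaling of a shared random rate from [6]. Poisson sampling at a random rate is used for testing in [3], and the absorption of $\delta$ into a multiplicative bound appears in [11, 3]. The lower bounds use a packing argument [9, 12] and the observation, exploited in [14], that few runs cannot detect a rare outcome.

## 2 Preliminaries

**Privacy Definition and Composition Properties.** Two datasets are neighbors if they differ in one record.

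**Definition 1** *An algorithm $\mathcal A$ is $(\alpha,\delta)$-differentially private if $\Pr(\mathcal A(D)\in S)\le e^\alpha\Pr(\mathcal A(D')\in S)+\delta$ for all neighbors $D,D'$ and all measurable $S$. When $\delta=0$, it is $\alpha$-differentially private.*

We write "private" for short. Both parameters add under adaptive composition, and post-processing preserves them [7].

**Training Procedure and Validation Score.** The data consist of a training set $T$ of size $n$ and a disjoint validation set $V$ of size $m$. The parameter list is $\Theta=\{\theta_1,\dots,\theta_k\}$. A *run* of $\theta_i$ draws fresh randomness $R$ and computes a model $h=F(T,\theta_i,R)$. The training procedure is $(\alpha,\delta)$-private if a run of each $\theta_i$ is.

The score of $h$ is a real number $q(h,V)$, and higher is better. We assume that for some $\Delta>0$,
$$|q(h,V)-q(h,V')|\le\Delta\quad\text{for all }h\text{ and all neighbors }V,V'.\tag{1}$$
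For classification accuracy, $\Delta=1/m$. With $h_i$ denoting a run of $\theta_i$ and $p\in(0,1)$, our benchmark is the best $p$-quantile,
$$Q(p)=\max_i\ \max\{s:\Pr(q(h_i,V)<s)\le p\}.$$
The probability is over $R$ only.

**Stability.** The following is the condition we remove.

**Definition 2 (Training Stability [5])** *The training procedure is $(\beta_1,\delta)$-stable if there is a set $\Sigma$ with $\Pr(R\in\Sigma)\ge1-\delta$ such that $|q(F(T,\theta,R),V)-q(F(T',\theta,R),V)|\le\beta_1/n$ for all $R\in\Sigma$, all $\theta$ and $V$, and all neighbors $T,T'$.*

Let $\beta=\max(\beta_1/n,\Delta)$. For an $\alpha_1$-private and $(\beta_1,\delta/k)$-stable training procedure, Theorems 1–3 of [5] give an $(\alpha_1+\alpha_2,\delta)$-private method. It trains $h_1,\dots,h_k$ and selects $i^*$ so that, with probability at least $1-\gamma$,
$$q(h_{i^*},V)\ge\max_iq(h_i,V)-2\beta\log(k/\gamma)/\alpha_2.\tag{2}$$
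It then releases a fresh run of $\theta_{i^*}$.

In [5], condition (1) is required only of models trained with $R\in\Sigma$. That case reduces to ours by setting $q(h,\cdot)=0$ for each $h$ that violates (1). The change is independent of the data, and affects a run only if $R\notin\Sigma$.

## 3 Audits and a Generic Validation Procedure

Let $\mathbf{Exp}(\tau)$ be the exponential distribution with mean $\tau$. Let $\mathbf{NB}(a,\Lambda)$ be the law of a Poisson variable whose mean is Gamma distributed with shape $a$ and scale $\Lambda$. If $N\sim\mathbf{NB}(a,\Lambda)$, then $\mathbb EN=a\Lambda$ and
$$\mathbb E(1-f)^N=(1+\Lambda f)^{-a}\quad\text{for }f\in[0,1].\tag{3}$$

An *audit* of a parameter makes $N$ runs and records the lowest score. If one run falls below a given level with probability $f$, then (3) is the probability that the whole audit clears that level. Privacy of the training procedure lets $f$ change by a factor $e^{\alpha_1}$, so (3) changes by a factor of at most $e^{a\alpha_1}$. This holds at all levels simultaneously, and $a$ may be as small as we like. The value of an audit need not be $a\alpha_1$-private, but we will show that control of its tail is enough to release the index of the best audit.

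Fix a failure probability $\gamma\in(0,1)$ and define
$$L=\log\frac{6k}{\gamma},\qquad b=\sqrt{\frac{\log(3/\gamma)}{L}},\qquad K=(1+b)(2+b)L.$$
We always have $K\le6L$, and for fixed $\gamma$ we have $K=2\log k+O(\sqrt{\log k})$.

**Algorithm 1** Validate$(\Theta,F,T,V,\kappa,\alpha_2,\alpha_V)$

1. **Inputs:** privacy level $\kappa$ of one run, budget $\alpha_2\le\kappa$ for $T$, and budget $\alpha_V$ for $V$.
2. Set $a=\frac{\alpha_2}{(2+b)\kappa}$, $\ \Lambda=e^{K\kappa/\alpha_2}$, $\ \tau=\frac{(2+b)\Delta}{\alpha_V}$ and $w_0=2e^{bL}$.
3. Set $i^*=1$ and $y=-\infty$. Draw $M\sim\mathbf{NB}(b,kw_0)$.
4. Repeat the following audit $M$ times.
   - Independently draw $I$ uniformly from $\{1,\dots,k\}$, $N\sim\mathbf{NB}(a,\Lambda)$ and $Z\sim\mathbf{Exp}(\tau)$.
   - If $N=0$, output $I$ and halt.
   - Make $N$ runs of $\theta_I$, abandoning the audit as soon as a run has $q(h,V)+Z\le y$.
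   - If the audit was not abandoned, set $i^*=I$, and set $y$ to $Z$ plus the lowest of the $N$ scores.
5. Output $i^*$.

**Algorithm 2** End-to-end Training and Validation without Stability

1. Let $i^*$ be the output of Algorithm 1. Unless stated otherwise, use $\kappa=\alpha_1$ and $\alpha_V=\alpha_1+\alpha_2$.
2. Output a fresh run $h$ of $\theta_{i^*}$.

### 3.1 Performance Guarantees

None of the results in this subsection assumes training stability. All proofs are in the Appendix.

**Theorem 1 (Privacy of Validation)** *If the training procedure is $(\kappa,\delta)$-private with $\delta\le(e^\kappa-1)/\Lambda$, then Algorithm 1 is $\alpha_2$-private with respect to $T$ and $\alpha_V$-private with respect to $V$.*

**Theorem 2 (End-to-end Privacy)** *Let $0<\alpha_2\le\alpha_1$. If the training procedure is $\alpha_1$-private, then Algorithm 2 is $(\alpha_1+\alpha_2)$-private. If it is $(\alpha_1,\delta)$-private with $\delta\le(e^{\alpha_1}-1)/\Lambda$, then Algorithm 2 is $(\alpha_1+\alpha_2,\delta)$-private.*

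**Theorem 3 (Utility and Number of Runs)** *On every dataset, with probability at least $1-\gamma$, the model released by Algorithm 2 satisfies*
$$q(h,V)\ge Q(1/\Lambda)-K\Delta/\alpha_V.$$
*The expected total number of runs is at most $K\Lambda$. For $\kappa=\alpha_1$, both $\Lambda$ and $K\Lambda$ are $k^{2\alpha_1/\alpha_2+o(1)}$.*

Any tail bound for a single parameter now gives an error bound. Taking $t=\log\Lambda$ yields the following.

**Corollary 1** *Suppose that on the given dataset some $j$ satisfies $\Pr(q(h_j,V)<s^*-\sigma t)\le e^{-t}$ for all $t\ge0$. Then with probability at least $1-\gamma$,*
$$q(h,V)\ge s^*-K\left(\frac{\alpha_1\sigma}{\alpha_2}+\frac{\Delta}{\alpha_1+\alpha_2}\right).$$

For example, if the score is a statistic of sensitivity $\beta_1/n$ plus Laplace noise calibrated to $\alpha_1$, we may take $\alpha_1\sigma=\beta_1/n$. In general, neither of these quantities bounds the other, so we also improve (2) under its own hypothesis.

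### 3.2 Validation with Stability

Under stability, the winning model can be released directly. Once that model is fixed, its score does not depend on $T$. A change in $T$ then shifts only the scores of its competitors, which saves a factor of two.

**Algorithm 3** End-to-end Training and Validation with Stability

1. Set $\nu=\log(2/\gamma)$ and $\tau=\max\left(\frac{\beta_1}{n(\alpha_2-\nu\delta)},\frac{2\Delta}{\alpha_1+\alpha_2}\right)$.
2. For each $i$, make an independent $\mathrm{Poisson}(\nu)$ number of runs of $\theta_i$.
3. Add independent $\mathbf{Exp}(\tau)$ noise to each score. Output the model with the highest noisy score, or $\bot$ if there were no runs.

**Theorem 4 (Guarantees under Stability)** *Suppose the training procedure is $\alpha_1$-private and $(\beta_1,\delta/k)$-stable, with $\nu\delta<\alpha_2$. Then Algorithm 3 is $(\alpha_1+\alpha_2,0)$-private and makes $k\nu$ runs in expectation. Its output $h$ can be coupled with independent runs $h_1,\dots,h_k$ so that, with probability at least $1-\gamma$,*
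$$q(h,V)\ge\max_iq(h_i,V)-\tau\log(2k\nu/\gamma).$$

For $\alpha_2\le\alpha_1$ and $\delta=o(1)$, the error is at most $(1+o(1))\beta\log k/\alpha_2$, half of that in (2). The bound holds for the released model, and privacy is pure even when stability can fail.

### 3.3 Lower Bounds

A procedure is *score-based* if it accesses the data only by requesting runs on $T$ and observing their scores, halts almost surely, and outputs one of the trained models or $\bot$. It may be adaptive and may make any number of runs. Algorithms 2 and 3 are of this kind, as are the method of [5], best-of-many selection [12, 13, 6, 8], and a tester [3] followed by retraining.

**Theorem 5 (Lower Bound without Stability)** *Let $c=\alpha_2/\alpha_1\in(0,1)$, $C=(8e^{\alpha_2})^{1/(1-c)}$ and $p=2(C/k)^{2/c}$, with $k$ large enough that $p\le1/2$. Fix $D>0$. Consider a score-based procedure that is $(\alpha_1+\alpha_2)$-private for every $\alpha_1$-private training procedure and every score satisfying (1).*

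1. *There is an instance with scores in $\{0,D\}$ in which one parameter scores $D$ with probability $1-p$, but a model of score $D$ is released with probability less than $1/2$.*
2. *Suppose that, on instances with scores in $\{0,D\}$ in which some parameter always scores $D$, a model of score $D$ is released with probability at least $3/4$. Then on one such instance the expected number of runs is at least $\frac18(k/C)^{2/c}$.*

In part 1 we have $Q(p)=D$, and $D$ is arbitrary. Thus both exponents in Theorem 3 are optimal. With $s^*=D=\sigma\log(1/p)$, the instance satisfies the hypothesis of Corollary 1 and forces error $(2-o(1))\alpha_1\sigma\log k/\alpha_2$. So the leading constant of that term is optimal as well.

**Theorem 6 (Lower Bound with Stability)** *Let $0<\alpha_2<\alpha_1$, $\beta_1>0$ and $k\ge8$. Consider a score-based procedure that is $(\alpha_1+\alpha_2)$-private whenever the training procedure is $\alpha_1$-private and $(\beta_1,0)$-stable and the score satisfies (1). There is such an instance in which $\max_iq(h_i,V)\ge0$ with probability more than $1/2$, but a model of score at least*
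$$-\frac{\beta_1}{n}\left(\frac{\log k}{\alpha_2}-C'\right)$$
*is released with probability at most $1/4$. Here $C'$ depends only on $\alpha_1$ and $\alpha_2$.*

These bounds leave a factor $k^{o(1)}$ in Theorem 3, and they do not determine the dependence on $\gamma$. They also do not cover procedures that train on modified datasets or that offer only approximate privacy.

## 4 Case Studies

### 4.1 Linear Classification with the 0/1 Loss

Let the examples $(x,y)$ have $x\in\mathbf R^d$, $\|x\|\le1$ and $y\in\{-1,1\}$. Let $w_j^*$ minimize $\frac{\lambda_j}2\|w\|^2$ plus the average logistic loss on $T$. Output perturbation releases $w_j^*+\frac{2}{\lambda_j\alpha_1n}R$, where $R$ has density proportional to $e^{-\|r\|}$. It is $\alpha_1$-private [4].

The stability analysis in [5] needs a Lipschitz validation loss, and its error grows with $1/\min_j\lambda_j$. We can validate with the classification error itself. Let $\mathrm{err}_\xi(w)$ be the fraction of $V$ with $yw^\top x\le\xi$, and let $q=-\mathrm{err}_0$.

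**Theorem 7 (Tuning a Linear Classifier)** *Let $\alpha>0$, $c\in(0,1]$ and $d\ge K/c^3$. With $\alpha_1=\alpha/(1+c)$ and $\alpha_2=c\alpha_1$, Algorithm 2 is $\alpha$-private, and with probability at least $1-\gamma$ its output satisfies*
$$\mathrm{err}_0(w)\le\min_j\mathrm{err}_{\xi_j}(w_j^*)+\frac{K}{\alpha m},\qquad\xi_j=(1+c)^3\frac{2d}{\lambda_j\alpha n}.$$

Here $2d/(\lambda_j\alpha n)$ is the expected norm of the noise when $\lambda_j$ is known beforehand and the entire budget goes to training.

### 4.2 Training with Concentrated Privacy

An algorithm is $\rho$-zCDP if its output laws on neighbors have Rényi divergence at most $\rho r$ at every order $r>1$. The parameter $\rho$ adds under composition, and $\alpha$-privacy implies $\alpha^2/2$-zCDP [2]. A standard example is clipped gradient descent with Gaussian noise on a possibly non-convex loss.

**Theorem 8 (Tuning under zCDP)** *Let the training procedure be $\rho$-zCDP and let $c\in(0,1]$. With $\alpha_2=\sqrt{2c\rho}$, $\kappa=4K\alpha_2/c$ and $\alpha_V=\sqrt{2\rho}$, Algorithm 2 is $(1+c)\rho$-zCDP, and Theorem 3 holds with $\Lambda=e^{4K^2/c}$.*

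In particular, if some $j$ has $\Pr(q(h_j,V)<s^*-\sigma t)\le e^{-t^2/2}$ for all $t\ge0$, the error relative to $s^*$ is at most $K(\sigma\sqrt{8/c}+\Delta/\sqrt{2\rho})$. The privacy factor $1+c$ does not grow with $k$. The bound on the number of runs is quasi-polynomial in $k$, and we do not claim that it is optimal.

## 5 Appendix

### 5.1 An Example in which Retraining Loses the Guarantee

Let the training procedure and the score ignore the data, so that $\beta$ may be taken arbitrarily small. Let $\theta_1$ always score $1/2$. Let every other parameter score 1 with probability $k^{-1/2}$ and 0 otherwise.

With probability tending to one, the method of [5] sees a score of 1, selects that parameter, and releases a fresh model of score 0. On the same instance, $Q(p)\ge1/2$ for every $p$.

### 5.2 Proofs of Theorems 1, 2 and 3

For the analysis, suppose all $M$ audits are carried out in full. The *value* $X$ of an audit is $Z$ plus its lowest score, where the lowest score of an empty audit ($N=0$) is $+\infty$. The audits are i.i.d., and Algorithm 1 outputs the index of the first audit of maximum value.

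The *tail* of a random variable $X$ is the function $s\mapsto\Pr(X>s)$. The following lemma compares tails only, and makes no assumption on density ratios.

**Lemma 1** *Let $G_1,\dots,G_k$ be tails of atomless distributions on $\mathbf R$. Draw $M\sim\mathbf{NB}(b,kw_0)$ independent pairs $(I,X)$, where $I$ is uniform and $X$ has tail $G_I$. Let $\pi_i$ be the probability that $M\ge1$ and the largest $X$ has index $i$. Define $\pi_i'$ likewise from atomless tails $G_1',\dots,G_k'$. If $e^{-\epsilon}G_j\le G_j'\le e^\epsilon G_j$ for all $j$, then $\pi_i'\le e^{(2+b)\epsilon}\pi_i$.*

PROOF: Let $A$ be a nonnegative linear combination of such tails. Let $Y_A$ be a random variable in $[-\infty,\infty)$ with $\Pr(Y_A\le s)=e^{-A(s)}$, where $A(-\infty)$ is defined as a limit. For independent $Y_A$ and $Y_H$, put
$$\Pi(A,H)=\Pr(Y_A>Y_H)=\mathbb E\left[1-e^{-A(Y_H)}\right].$$
By stochastic domination, $\Pi$ is nondecreasing in $A$ and nonincreasing in $H$. Also $\Pi(tA,H)\le t\,\Pi(A,H)$ for $t\ge1$, because $1-e^{-tx}\le t(1-e^{-x})$ for $x\ge0$.

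Generate $M$ as $\mathrm{Poisson}(kW)$, where $W$ is Gamma with shape $b$ and scale $w_0$. Given $W$, the indices receive independent $\mathrm{Poisson}(W)$ numbers of draws, and the largest value with index $j$ is distributed as $Y_{WG_j}$. Hence $\pi_i=\mathbb E\,\Pi(WG_i,WH)$, where $H=\sum_{j\ne i}G_j$. The properties of $\Pi$ give
$$\pi_i'\le\mathbb E\,\Pi(e^\epsilon WG_i,\ e^{-\epsilon}WH)\le e^{2\epsilon}\,\mathbb E\,\Pi(e^{-\epsilon}WG_i,\ e^{-\epsilon}WH).$$
At any $x>0$, the ratio of the density of $e^{-\epsilon}W$ to that of $W$ is $e^{b\epsilon}e^{-x(e^\epsilon-1)/w_0}\le e^{b\epsilon}$. So the last expectation is at most $e^{b\epsilon}\pi_i$. □

PROOF: (Of Theorem 1) We first compare the tails of the audit values. By (3), an audit of $\theta_i$ has
$$\Pr(X>s)=\mathbb E_Z\,\bigl(1+\Lambda f_i(s-Z)\bigr)^{-a},\qquad f_i(u)=\Pr(q(h_i,V)\le u).$$
If $T$ is replaced by a neighbor, the new function $f_i'$ satisfies
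$$1+\Lambda f_i'\le1+\Lambda\delta+e^\kappa\Lambda f_i\le e^\kappa(1+\Lambda f_i).$$
The same holds with $f_i$ and $f_i'$ exchanged. The tails therefore agree within a factor $e^\epsilon$, where $\epsilon=a\kappa=\alpha_2/(2+b)$.

If $V$ is replaced by a neighbor, use the same $N$ and the same models in both cases. The lowest score of a nonempty audit moves by at most $\Delta$, and $u\mapsto\log\Pr(Z>u)$ is $1/\tau$-Lipschitz on $\mathbf R$. So the tails agree within a factor $e^\epsilon$, where $\epsilon=\Delta/\tau=\alpha_V/(2+b)$.

To apply Lemma 1, replace each finite value $X$ by $\arctan X$, and give each empty audit the value $2+Z$. The new values are real and atomless. Their tails obey the same comparisons, since outside $(-\pi/2,\pi/2)$ they do not depend on the data. The law of the winning index is unchanged: if no audit is empty the winner is the same, and otherwise its index is uniform under both rules.

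Finally, $\Pr(i^*=i)=\pi_i+\mathbf 1(i=1)\Pr(M=0)$, and the last term does not depend on the data. Lemma 1 gives both claims. □

PROOF: (Of Theorem 2) For a change in $T$, compose Theorem 1 with the final run. For a change in $V$, the final run is a post-processing of $i^*$, and $\alpha_V=\alpha_1+\alpha_2$. □

PROOF: (Of Theorem 3) Put $B=(1+b)L$. Since $b\le1$, the parameter choices give
$$a\le\tfrac12,\qquad\Lambda^a=e^B,\qquad\tau B=K\Delta/\alpha_V,\qquad\mathbb EM=2bke^{bL}\le\tfrac\gamma3e^B.$$

*Utility.* Let $s=Q(1/\Lambda)$ and $s'=s-\tau B$. Draw in advance one independent run $h_i$ of each parameter, and let the released model be $h_{i^*}$. We bound three bad events.

(i) *No audit has value at least $s$.* By (3), an audit of a parameter attaining $Q(1/\Lambda)$ has lowest score at least $s$ with probability at least $2^{-a}\ge1/2$. Since $Z\ge0$, this event has probability at most
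$$\mathbb E\left(1-\tfrac1{2k}\right)^M=(1+w_0/2)^{-b}\le e^{-b^2L}=\gamma/3.$$

(ii) *Some audit has $Z>\tau B$.* This has probability at most $e^{-B}\,\mathbb EM\le\gamma/3$.

(iii) *Some audit has lowest score at least $s'$, while its index $I$ has $q(h_I,V)<s'$.* Condition on the index of one audit, and let $f=\Pr(q(h_I,V)<s')$. The probability for that audit is
$$f(1+\Lambda f)^{-a}\le f^{1-a}\Lambda^{-a}\le e^{-B}.$$
So this event also has probability at most $e^{-B}\,\mathbb EM\le\gamma/3$.

If none of these events occurs, the winning audit has value at least $s$. Its lowest score is then at least $s'$, and hence $q(h_{i^*},V)\ge s'$.

*Number of runs.* Fix $M$ and $t\le M$, and let $y$ be the largest value among the first $t-1$ audits. If $y=+\infty$, the algorithm has already halted. Otherwise, condition on $y$ and on the $I$ and $Z$ of audit $t$. Let $f$ be the probability that one run has $q(h,V)+Z\le y$. The expected number of runs made in this audit is
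$$\mathbb E\sum_{r=0}^{N-1}(1-f)^r=\frac{1-(1+\Lambda f)^{-a}}{f}\le a\Lambda(1+\Lambda f)^{-a},$$
where we used $(1+\Lambda f)^a-1\le a\Lambda f$. For $f=0$, the two outer expressions both equal $a\Lambda$.

The factor $(1+\Lambda f)^{-a}$ is the conditional probability that audit $t$ strictly exceeds all earlier audits. By exchangeability, the unconditional probability of this is at most $1/t$. Summing over $t$ and applying Jensen's inequality, the expected number of runs in Algorithm 1 is at most
$$a\Lambda\,\mathbb E[1+\log(1+M)]\le a\Lambda(1+B)\le B\Lambda.$$
Here we used $e^B\ge6$, which gives $1+\mathbb EM\le e^B$ and $B\ge1$. With the final run, the total is at most $B\Lambda+1\le K\Lambda$. □

### 5.3 Proof of Theorem 4

PROOF: *Privacy.* The probability of $\bot$ does not depend on the data. Let $P_i$ be the law of a run $h_i$ of $\theta_i$, let $Z\sim\mathbf{Exp}(\tau)$ be independent, and define
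$$G(t)=\nu\sum_i\Pr(q(h_i,V)+Z>t),\qquad\psi(x)=\mathbb E\,e^{-G(x+Z)}.$$
The probability that no noisy score exceeds $t$ is $e^{-G(t)}$, and ties have probability zero. The Poisson identity $\mathbb E[Ng(N-1)]=\nu\,\mathbb Eg(N)$ then gives, for any set $S$ of models,
$$\Pr(h\in S)=\nu\sum_i\int_S\psi(q(h,V))\,dP_i(h).\tag{4}$$

Let primes refer to a neighboring dataset. Suppose that $x'\ge x-d_1$ and that $G'(t+d_2)\le G(t)+\eta$ for all $t$, where $d_1,d_2,\eta\ge0$. Restrict the expectation defining $\psi'$ to $Z\ge d_1+d_2$. Since $Z$ is memoryless and $G'$ is nonincreasing,
$$\psi'(x')\ge e^{-(d_1+d_2)/\tau}\,\mathbb E\,e^{-G'(x+d_2+Z)}\ge e^{-(d_1+d_2)/\tau-\eta}\,\psi(x).\tag{5}$$

For a change in $T$, the score of a fixed model is unchanged, so $d_1=0$. Stability allows $d_2=\beta_1/n$ and $\eta=\nu\delta$. The factor in (5) is then at least $e^{-\alpha_2}$. Also $P_i'\ge e^{-\alpha_1}P_i$.

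For a change in $V$, we have $P_i'=P_i$, and we may take $d_1=d_2=\Delta$ and $\eta=0$. The factor in (5) is at least $e^{-\alpha_1-\alpha_2}$.

In both cases, (4) gives $\Pr'(h\in S)\ge e^{-\alpha_1-\alpha_2}\Pr(h\in S)$.

*Utility.* Draw $h_1,\dots,h_k$ independently of the Poisson counts, and use $h_i$ as the first run of $\theta_i$ if there is one. The best of these models goes unused with probability $e^{-\nu}=\gamma/2$. Some noise variable exceeds $z=\tau\log(2k\nu/\gamma)$ with probability at most $k\nu e^{-z/\tau}=\gamma/2$. Outside these two events, $q(h,V)+z\ge\max_iq(h_i,V)$. □

### 5.4 Proofs of Theorems 5 and 6

In our instances a model is a triple (index, score, mark), where the mark is a bit. The function $q$ reads the second coordinate and ignores $V$, so (1) holds for every $\Delta$.

The behavior of a score-based procedure depends only on the list $P=(P_1,\dots,P_k)$ of score distributions. Every such list is realized by a training procedure that ignores the data. For lists with full support on a common countable set, write the probability of releasing a model of index $i$ and score $s$ as $\omega_i(s;P)\,P_i(s)$.

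The next lemma shows that the mark can consume all of $\alpha_1$, which leaves only $\alpha_2$ for the weights $\omega_i$.

**Lemma 2** *Suppose $|\log(P_j'(s)/P_j(s))|<\alpha_1$ for all $j$ and $s$. Then a procedure as in Theorem 5 satisfies $\omega_i(s;P')\le e^{\alpha_2}\omega_i(s;P)$ for all $i$ and $s$. The same holds for a procedure as in Theorem 6 if, in addition, each $P_j'$ is a translate of $P_j$ by at most $\beta_1/n$.*

PROOF: Fix $i$ and $s$. Define a training procedure that reads one bit of the first record, and draws its scores from $P$ if the bit is 0 and from $P'$ if it is 1. Only models of index $i$ and score $s$ are ever marked. A run of $\theta_i$ is marked with total probability $\epsilon$ in the first case and $e^{\alpha_1}\epsilon$ in the second.

For small $\epsilon>0$, the ratio $(P_i'(s)-e^{\alpha_1}\epsilon)/(P_i(s)-\epsilon)$ lies in $[e^{-\alpha_1},e^{\alpha_1}]$. So this training procedure is $\alpha_1$-private. In the case of translates it is also $(\beta_1,0)$-stable: use the same randomness for the score before translation, and separate randomness for the mark.

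The tuning procedure does not see marks. It therefore releases a marked model with probability $\epsilon\,\omega_i(s;P)$ in the first case and $e^{\alpha_1}\epsilon\,\omega_i(s;P')$ in the second. By privacy, the second is at most $e^{\alpha_1+\alpha_2}$ times the first. □

PROOF: (Of Theorem 5) Describe an instance by $u\in\mathbf R^k$, where $\theta_j$ scores $D$ with probability $1/(1+e^{-u_j})$. Write $\omega_j(u)$ for the weight of index $j$ and score $D$.

The logarithms of both score probabilities are 1-Lipschitz in $u_j$. Divide the segment from $u$ to $u'$ into $\lfloor\|u-u'\|_\infty/\alpha_1\rfloor+1$ equal steps and apply Lemma 2 to each. This gives
$$\omega_j(u')\le e^{\alpha_2+c\|u-u'\|_\infty}\,\omega_j(u).\tag{6}$$
If all coordinates of $u$ are nonnegative, then $\sum_j\omega_j(u)\le2$, because the release probabilities sum to at most one.

Put $v=\log\frac{1-p}p\ge0$ and $t=\log k-cv/2$. Then $e^t\ge kp^{c/2}>C$, so $t>0$. Let $u^0=(v/2,\dots,v/2)$, and choose $i$ with $\omega_i(u^0)\le2/k$. Let $u^1$ and $u^2$ both have $i$th coordinate $v$, with all other coordinates equal to $0$ in $u^1$ and to $-t$ in $u^2$. By (6),
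$$\omega_i(u^2)\le\frac2ke^{\alpha_2+c(v/2+t)}=2e^{\alpha_2-(1-c)t}$$
and
$$\sum_{j\ne i}\omega_j(u^2)\le e^{\alpha_2+ct}\sum_{j\ne i}\omega_j(u^1)\le2e^{\alpha_2+ct}.$$

At $u^2$, parameter $\theta_i$ scores $D$ with probability $1-p$, and each other parameter does so with probability at most $e^{-t}$. The probability of releasing score $D$ is thus at most
$$4e^{\alpha_2-(1-c)t}<4e^{\alpha_2}C^{-(1-c)}=1/2.$$
This proves part 1.

For part 2, modify the instance $u^2$ so that $\theta_i$ always scores $D$, and let $\bar N$ be the expected number of runs on the modified instance. Couple the executions on the two instances by changing each score of $\theta_i$ to 0 independently with probability $p$. The decision to request a run is made before the coin for that run is used. So the executions differ with probability at most $p\bar N$. It follows that $3/4-p\bar N<1/2$, and $\bar N>1/(4p)=\frac18(k/C)^{2/c}$. □

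PROOF: (Of Theorem 6) Measure scores in units of $\beta_1/n$, and let $\alpha'=(\alpha_1+\alpha_2)/2$. For $x\in\mathbf Z^k$, let $P_j^x(s)\propto e^{-\alpha'|s-x_j|}$ on $s\in\mathbf Z$. Since $\alpha'<\alpha_1$, repeated use of Lemma 2 gives
$$\omega_j(s;P^{x'})\le e^{\alpha_2\|x-x'\|_\infty}\,\omega_j(s;P^x).\tag{7}$$

Choose an index $i$ that is released with probability at most $1/k$ at $x=0$. Put $r=\lfloor\log(k/8)/\alpha_2\rfloor$ and $t=\lceil\log8/(\alpha'-\alpha_2)\rceil$. Let $x^1$ and $x^2$ both have $i$th coordinate 0, with all other coordinates equal to $-r$ in $x^1$ and to $t-r$ in $x^2$. Our instance is $x^1$. There, $\theta_i$ has a nonnegative score with probability more than $1/2$.

The score distribution of $\theta_i$ is the same at $0$ and at $x^1$. By (7), index $i$ is released at $x^1$ with probability at most $e^{\alpha_2r}/k\le1/8$.

For $j\ne i$ and $s\ge t-r$, we have $P_j^{x^1}(s)=e^{-\alpha't}P_j^{x^2}(s)$. Comparing $x^1$ with $x^2$ in (7), the total probability at $x^1$ of releasing such a pair $(j,s)$ is at most $e^{-(\alpha'-\alpha_2)t}\le1/8$.

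Hence a score of at least $t-r$ is released with probability at most $1/4$. The theorem follows with $C'=t+1+(\log8)/\alpha_2$. □

### 5.5 Proofs of Theorems 7 and 8

PROOF: (Of Theorem 7) Privacy follows from Theorem 2. The norm $\|R\|$ is Gamma with shape $d$ and scale 1, so $\Pr(\|R\|>d+\sqrt{2dt}+t)\le e^{-t}$ [1, Section 2.4]. Take $t=\log\Lambda=K/c\le c^2d$. Except with probability $1/\Lambda$, we have $\|R\|\le(1+c)^2d$, and the noise added to $w_j^*$ has norm at most $\xi_j$.

Noise of this norm cannot cause an error on an example with margin greater than $\xi_j$. Therefore $Q(1/\Lambda)\ge-\mathrm{err}_{\xi_j}(w_j^*)$ for every $j$. Now apply Theorem 3 with $\Delta=1/m$ and $\alpha_V=\alpha$. □

PROOF: (Of Theorem 8) The parameter choices give $\kappa\ge\alpha_2$, $\log\Lambda=4K^2/c$ and $\kappa^2=8\rho\log\Lambda$. Put $u=\log(1+\Lambda)\le2\log\Lambda$, so that $2\sqrt{\rho u}\le\kappa$.

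Let $P$ and $P'$ be the laws of a run on neighboring training sets, let $S$ be a set of models, and let $g=1+\Lambda\mathbf 1_S$. We claim that $\mathbb E_{P'}g\le e^\kappa\,\mathbb E_Pg$. If $u\le\rho$, this follows from $1\le g\le e^u$ and $u\le\sqrt{\rho u}\le\kappa$. Otherwise let $r=\sqrt{u/\rho}>1$. Hölder's inequality and the bound on the Rényi divergence give
$$\mathbb E_{P'}g\le e^{\rho(r-1)}\left(\mathbb E_P\,g^{r/(r-1)}\right)^{(r-1)/r}\le e^{\rho r+u/r}\,(\mathbb E_Pg)^{(r-1)/r}\le e^{2\sqrt{\rho u}}\,\mathbb E_Pg,$$
which proves the claim.

The claim says that the training procedure is $(\kappa,(e^\kappa-1)/\Lambda)$-private. By Theorem 1, the index $i^*$ is $c\rho$-zCDP with respect to $T$ and $\rho$-zCDP with respect to $V$. The final run adds $\rho$ with respect to $T$ and nothing with respect to $V$. □
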